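# A Short Proof of the Sharp Error Bound for the Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the theorem on which Atto, Pastor and Mercier base their detection threshold. The theorem concerns a real signal in independent additive Gaussian noise of known variance. The signal has an unknown distribution, an amplitude at least equal to a given value, and a probability of presence at most $p^*\leqslant 1/2$. It gives a sharp bound on the probability of error of both the Bayes test and an explicit thresholding test. The published proof locates a least favourable prior through a study of several auxiliary functions. Here that study is replaced by one integral identity and elementary Gaussian estimates. A short proof of the accompanying risk bound for soft thresholding is also included.

**Keywords:** Non-parametric detection, thresholding test, probability of error, soft thresholding, oracle inequality.

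## 1 Introduction

This note deals with the detection threshold of Atto, Pastor and Mercier [1]. Its setting is the method of Donoho and Johnstone [3], in which a signal observed in white Gaussian noise is estimated by shrinking its coefficients in an orthonormal basis. In [1], the shrinkage threshold is obtained from a test between noise alone and signal plus noise. The idea rests on earlier work of Pastor, Gay and Groenenboom [6] and is developed further in [2].

The main theorem of [1] is its Proposition 1, a sharp bound on the probability of error of this test for a real signal whose amplitude is bounded below and whose probability of presence is at most one half. Its only difficult ingredient is that, at the chosen threshold, a false alarm is no more probable than missing the weakest admissible signal. The argument in [1], which is the simplest earlier proof known to us, obtains this by following the threshold as a function of the amplitude and of the prior.

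We keep all parameters fixed instead. The equation defining the threshold compares three values of the Gaussian density, and the desired inequality compares the Gaussian tails at the same three points. A single integral connects the two comparisons.

Section 2 fixes the notation. Section 3 states the theorem and the risk bound of [1, Proposition 2]. Section 4 compares the proofs and separates what is new from what is borrowed, and section 5 concludes. The proofs, given in the appendix, use no result from the references.

## 2 Thresholding tests and soft thresholding estimation

Throughout, $Z\sim\mathcal N(0,1)$, $\varphi$ is its density and $Q(x)=\mathrm P[Z>x]$. A test is a measurable map from $\mathbb R$ to $[0,1]$, giving the probability of deciding that a signal is present. The *thresholding test* $\mathcal T_\lambda$ equals $1$ when $|u|\geqslant\lambda$ and $0$ otherwise.

For $\rho>0$ and $0<p\leqslant1/2$, set

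$$\xi(\rho,p)=\frac\rho2+\frac1\rho\left[\ln\frac{1-p}{p}+\ln\left(1+\sqrt{1-\frac{p^2}{(1-p)^2}e^{-\rho^2}}\right)\right].\tag{1}$$

Since $\operatorname{arcosh}y=\ln y+\ln(1+\sqrt{1-y^{-2}})$, this is the positive solution of

$$\cosh(\rho\xi)=\frac{1-p}{p}\,e^{\rho^2/2}.\tag{2}$$

On the boundary, Eq. (1) is read as a limit: $\xi(\rho,0)=\infty$, $\xi(0,p)=\infty$ for $p<1/2$, and $\xi(0,1/2)=1$. With $\xi=\xi(\rho,p)$, put

$$V(\rho,p)=p\,[Q(\rho-\xi)-Q(\rho+\xi)]+2(1-p)\,Q(\xi).\tag{3}$$

In the estimation problem, the data after the orthonormal transform are

$$c_i=\theta_i+\epsilon_i,\qquad \epsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\ldots,N,\tag{4}$$

where $\sigma>0$ is known. Each $\theta_i$ is estimated by $\delta_\lambda(c_i)$, where $\delta_\lambda(x)=\operatorname{sgn}(x)\max(|x|-\lambda,0)$. The risk and the oracle risk are

$$r_\lambda(\boldsymbol\theta)=\frac1N\sum_{i=1}^N\mathbb E\big(\delta_\lambda(c_i)-\theta_i\big)^2,\qquad r_0(\boldsymbol\theta)=\frac1N\sum_{i=1}^N\min(\theta_i^2,\sigma^2),$$

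the first being defined for $\lambda>0$. For $N\geqslant2$, the *detection threshold* is $\lambda_d(N)=\sigma\,\xi(\sqrt{2\ln N},1/2)$.

## 3 The error bound and the associated risk bound

The following statement is [1, Proposition 1].

**Proposition 1** *Let $\sigma>0$, $a\geqslant0$ and $0\leqslant p^*\leqslant1/2$. A real observation $U$ follows one of the hypotheses*

$$\begin{cases}\mathcal H_0:& U\sim\mathcal N(0,\sigma^2),\\ \mathcal H_1:& U=S+X,\end{cases}$$

*where $X\sim\mathcal N(0,\sigma^2)$, $S$ is independent of $X$, and $|S|\geqslant a$ almost surely. Suppose that $\mathcal H_1$ has prior probability $\pi_1\leqslant p^*$. Write $\mathrm P_e$ for the probability of error and $\mathcal L$ for the Bayes test, which minimizes it. Then*

$$\mathrm P_e[\mathcal L]\leqslant \mathrm P_e\big[\mathcal T_{\sigma\xi(a/\sigma,\,p^*)}\big]\leqslant V(a/\sigma,p^*).\tag{5}$$

*Both inequalities are equalities when $\pi_1=p^*$ and $S$ is uniformly distributed on $\{-a,a\}$.*

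*Proof:* Given in the appendix. ∎

The statement in [1] also assumes that $S\neq0$ almost surely. This is automatic when $a>0$, and our proof never needs it.

We turn to the estimation risk. The next bound is known, and goes back in substance to [3].

**Lemma 1** *In model (4), for every $\boldsymbol\theta\in\mathbb R^N$ and every $\lambda>0$,*

$$r_\lambda(\boldsymbol\theta)\leqslant\sigma^2e^{-\lambda^2/(2\sigma^2)}+(1+\lambda^2/\sigma^2)\,r_0(\boldsymbol\theta).\tag{6}$$

*Proof:* Given in the appendix. ∎

At the detection threshold, it yields [1, Proposition 2], which is the outer inequality in Eq. (7).

**Proposition 2** *In model (4) with $N\geqslant2$, put $\ell=\ln(1+\sqrt{1-N^{-2}})$ and*

$$\eta(N)=1+\ell+\frac{\ell^2}{2\ln N},\qquad \zeta(N)=N^{-1/4}\exp\left(-\frac\ell2-\frac{\ell^2}{4\ln N}\right).$$

*Then, for every $\boldsymbol\theta\in\mathbb R^N$,*

$$\begin{aligned}r_{\lambda_d(N)}(\boldsymbol\theta)&\leqslant\sigma^2\zeta(N)+\big(\tfrac12\ln N+\eta(N)\big)\,r_0(\boldsymbol\theta)\\&\leqslant\big(\tfrac12\ln N+\eta(N)\big)\big(\sigma^2\zeta(N)+r_0(\boldsymbol\theta)\big).\end{aligned}\tag{7}$$

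*Proof:* By Eq. (1), $t=\lambda_d(N)/\sigma$ satisfies $t^2=\frac12\ln N+\ell+\ell^2/(2\ln N)$. Hence $e^{-t^2/2}=\zeta(N)$ and $1+t^2=\frac12\ln N+\eta(N)$. The first inequality is therefore lemma 1, and the second holds because $1+t^2\geqslant1$. ∎

## 4 Comparison with earlier proofs

Take $\sigma=1$. At the threshold $\xi(a,p^*)$, let $\alpha$ be the probability of a false alarm and $\beta$ the probability of missing a signal of amplitude $a$. Then $V(a,p^*)=\alpha+p^*(\beta-\alpha)$. If $p^*>0$, the case $\pi_1=0$ of Eq. (5) says exactly that $\alpha\leqslant\beta$, so every proof has to establish this inequality.

In [1], this is the task of Steps 1 and 2, the second of which is described there as an adaptation of [6, Proposition VI.2]. The argument runs as follows.

1. The function $V$ is shown to be strictly concave in the prior, and $\partial V/\partial p$ is identified with $\beta-\alpha$.
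2. At $p=1/2$, this derivative is shown to vanish as the amplitude tends to infinity.
3. Implicit differentiation of Eq. (2) reduces its monotonicity in the amplitude to the inequality $u\sinh 2u>(3+\cosh2u)\ln\cosh u$ for $u>0$.
4. That inequality is proved by expansions at $0$ and at $\infty$, together with an examination of stationary points.

Step 1 of our appendix replaces all four stages, and it is the contribution of this note. It treats every $p^*\leqslant1/2$ at once, with no least favourable prior, no differentiation of the threshold and no asymptotic expansion.

The rest is classical. Our Steps 2 and 3 are condensed versions of Steps 3 and 4 in [1], and follow the usual reasoning for Bayes and minimax tests [7, Chapter II]. The estimate $xQ(x)\leqslant\varphi(x)$ is the familiar bound on Mills' ratio. The two scalar risk bounds behind lemma 1 come from [3]; see also [5, Lemma 10.1] and [4, Lemma 1]. We derive them from pointwise inequalities to keep the note self-contained, and claim no novelty for them.

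## 5 Conclusions and extensions

For a real signal with amplitude at least $a$ and probability of presence at most $p^*\leqslant1/2$, the sharp bound of [1] follows from one integral identity, elementary estimates and the standard Bayes argument. The identity uses the fact that the acceptance region is an interval. We have not treated the vector-valued problem of [6], and it would be interesting to find an equally short argument there.

## Appendix

### Proof of proposition 1

Dividing $U$, $S$, $X$ and $a$ by $\sigma$, we may take $\sigma=1$. Write $p=p^*$, $t=\xi(a,p)$ and

$$\alpha=\mathrm P[|Z|\geqslant t],\qquad \beta=\mathrm P[|a+Z|<t]=\mathrm P[a-t<Z<a+t],$$

so that $V(a,p)=(1-p)\alpha+p\beta$. We suppose that $a>0$ and $p>0$, and return to the boundary values at the end.

**[Step 1]: $\alpha<\beta$.**

Since $p\leqslant1/2$, Eq. (2) gives

$$\cosh(at)\geqslant e^{a^2/2}.\tag{8}$$

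For $u\geqslant0$ we have $\cosh u\leqslant e^{u^2/2}$ and $\cosh u\leqslant e^u$. Hence $t\geqslant1$ and $a\leqslant2t$.

If $a\leqslant t$, the interval $(a-t,a+t)$ contains $(0,1)$. As $\mathrm P[|Z|<1]=0.68\ldots>2/3$,

$$\beta\geqslant \mathrm P[0<Z<1]>1/3>\mathrm P[|Z|\geqslant1]\geqslant\alpha.$$

If $a>t$, put $b=a-t$ and $c=a+t$. Then $0<b\leqslant t$, $c>2t$, $\alpha=2Q(t)$ and $\beta=Q(b)-Q(c)$. Since $x\varphi(x)=-\varphi'(x)$,

$$\int_b^t(t-x)\varphi(x)\,dx=t\,[Q(b)-Q(t)]-\varphi(b)+\varphi(t),$$

$$\int_t^c(x-t)\varphi(x)\,dx=t\,[Q(c)-Q(t)]-\varphi(c)+\varphi(t).$$

Adding and rearranging, we obtain

$$t(\beta-\alpha)=\int_b^c|x-t|\,\varphi(x)\,dx+\big[\varphi(b)+\varphi(c)-2\varphi(t)\big]-2tQ(c).\tag{9}$$

Each term on the right is now bounded directly.

- Since $\varphi$ decreases on $[b,c]$, the integral is at least $\varphi(c)\int_b^c|x-t|\,dx=(t^2+b^2)\,\varphi(c)\geqslant\varphi(c)$.
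- The bracket equals $2\varphi(t)\,[e^{-a^2/2}\cosh(at)-1]$, which is non-negative by Eq. (8).
- Finally, $2tQ(c)<cQ(c)\leqslant\int_c^\infty x\varphi(x)\,dx=\varphi(c)$.

Therefore $\beta>\alpha$.

**[Step 2]: The upper bound.**

The function $m(s)=\mathrm P[|s+Z|<t]$ is even, and $m'(s)=\varphi(s+t)-\varphi(s-t)\leqslant0$ for $s\geqslant0$. Thus $m(S)\leqslant m(a)=\beta$ almost surely. By the independence of $S$ and $X$, and then by Step 1 and $\pi_1\leqslant p$,

$$\mathrm P_e[\mathcal T_t]=(1-\pi_1)\alpha+\pi_1\,\mathbb E\,m(S)\leqslant\alpha+\pi_1(\beta-\alpha)\leqslant\alpha+p(\beta-\alpha)=V(a,p).\tag{10}$$

Moreover, $\mathrm P_e[\mathcal L]\leqslant\mathrm P_e[\mathcal T_t]$ by the definition of $\mathcal L$.

**[Step 3]: Sharpness.**

Let $\pi_1=p$ and let $S$ be uniform on $\{-a,a\}$. Equality then holds throughout Eq. (10). Under $\mathcal H_1$, the density of $U$ is $\varphi(u)e^{-a^2/2}\cosh(au)$. Every test $\mathcal T$ therefore satisfies

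$$\mathrm P_e[\mathcal T]=p+\int_{\mathbb R}\mathcal T(u)\,w(u)\,\varphi(u)\,du,\qquad w(u)=1-p-p\,e^{-a^2/2}\cosh(au).$$

By Eq. (2), $w(u)\leqslant0$ exactly when $|u|\geqslant t$. So $\mathcal T_t$ minimizes the integral, and $\mathrm P_e[\mathcal L]=\mathrm P_e[\mathcal T_t]=V(a,p)$.

*Boundary values.* If $p=0$, or if $a=0$ and $p<1/2$, then $t=\infty$, $\alpha=0$, $m\equiv\beta=1$ and $w>0$. If $a=0$ and $p=1/2$, then $t=1$, $\alpha<1/3<\beta$ and $w\equiv0$. In both situations Eq. (10) holds and $\mathcal T_t$ minimizes the integral of Step 3, so the conclusions are unchanged. ∎

### Proof of lemma 1

Put $t=\lambda/\sigma$ and, for real $\mu$, $D=\delta_t(\mu+Z)-\mu$. It is enough to prove that

$$\mathbb E D^2\leqslant e^{-t^2/2}+(1+t^2)\min(\mu^2,1).\tag{11}$$

Indeed, $\delta_\lambda(\sigma x)=\sigma\delta_t(x)$, so Eq. (6) follows on taking $\mu=\theta_i/\sigma$, multiplying by $\sigma^2$ and averaging over $i$. By symmetry, we may assume that $\mu\geqslant0$.

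By the definition of $\delta_t$, the error $D$ is the point of the interval $J=[Z-t,Z+t]$ nearest to $-\mu$. This has two consequences.

First, either $D=Z-t$ or $Z-t\leqslant D\leqslant-\mu\leqslant0$. In both cases $D^2\leqslant(Z-t)^2$. Thus $\mathbb ED^2\leqslant1+t^2$, which gives Eq. (11) for $\mu\geqslant1$.

Second, $D$ lies between $-\mu$ and any point of $J$, in particular the point $\delta_t(Z)$. Hence $D^2\leqslant\mu^2+\delta_t(Z)^2$. Since $\varphi(x+t)\leqslant e^{-t^2/2}\varphi(x)$ for $x\geqslant0$,

$$\mathbb ED^2\leqslant\mu^2+2\int_0^\infty x^2\varphi(x+t)\,dx\leqslant\mu^2+e^{-t^2/2},$$

which gives Eq. (11) for $\mu\leqslant1$. ∎
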